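\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{theorem}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\B}{\mathbb{B}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Lip}{\operatorname{Lip}}
\newcommand{\Vint}{V^{\mathrm{int}}}
\newcommand{\Vray}{V^{\mathrm{ray}}}
\newcommand{\cZ}{\mathcal{Z}}

\title{The Price of a Soft Lipschitz Constraint: Optimal Distortion and a Critical Dimension for Penalized $(f,\Gamma)$-Divergences}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The $1$-Wasserstein distance and the Lipschitz $(f,\Gamma)$-divergences are defined by a hard constraint on the test function, but in adversarial training this constraint is commonly replaced by a penalty. We determine how faithful such a replacement can be. Consider any penalty of strength $\lambda$ that is computed from a minibatch and from $T$ adaptive evaluations of the discriminator and its derivatives. For measures on the unit ball of $\R^d$ and $\sqrt2\le K\le\sqrt d$, we prove that the least budget $\lambda T$ that keeps the penalized divergence within a factor $K$ of the constrained one is $(1-K^{-2})^{-d/2}$, up to a factor polynomial in $d$. The law is the same for every admissible $f$ and for the Wasserstein distance. In particular, a polynomial budget forces a distortion of order $\sqrt{d/\log d}$. The optimum is attained by a gradient penalty sampled on random rays, at one gradient evaluation per sample. The standard penalty, sampled between real and generated points, has infinite distortion in high dimension, and we locate the point at which it loses continuity. It tends to zero under $C^1$ convergence to any smooth generator of latent dimension at most six, and this fails in every latent dimension from seven on, already for translates of a polynomial generator.
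\end{abstract}

\section{Introduction}

A variational divergence consists of an objective functional and a set of test functions, and its ability to compare singular measures comes from the latter. In this work we determine how much of this ability survives when the set is traded for a penalty. Our setting is the family of $(f,\Gamma)$-divergences of Birrell, Dupuis, Katsoulakis, Pantazis and Rey-Bellet \cite{BDKPR}, which extends the Kullback--Leibler (KL) case of \cite{DM}:
\begin{align}
D_f^\Gamma(Q\|P)&\equiv\sup_{g\in\Gamma}\{E_Q[g]-\Lambda_f^P[g]\}\,,\label{eq:hard}\\
\Lambda_f^P[g]&\equiv\inf_{\nu\in\R}\{\nu+E_P[f^*(g-\nu)]\}\,.
\end{align}
Throughout, $\Gamma$ is the set of bounded $1$-Lipschitz functions on $\R^d$. When $f^*(y)=y$, formula \eqref{eq:hard} gives the $1$-Wasserstein distance $W(Q,P)$, the loss of the Wasserstein generative adversarial network (GAN) \cite{WGAN}.

Since \cite{GP}, a standard way to use \eqref{eq:hard} has been to drop the constraint and subtract a penalty $V\ge0$ that vanishes on $\Gamma$. Such a $V$ is called a \emph{soft constraint}, and it defines
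\begin{align}\label{eq:soft}
D_f^V(Q\|P)\equiv\sup_{g\in C_b^\infty(\R^d)}\{E_Q[g]-\Lambda_f^P[g]-V[g;Q,P]\}\,.
\end{align}
Theorem 4.4 of \cite{BDKPR} gives $D_f^\Gamma\le D_f^V\le D_f$, where $D_f$ is the classical $f$-divergence, and concludes that $D_f^V$ still separates measures. However, $D_f$ is infinite for mutually singular measures, which is the case that \eqref{eq:hard} was designed to handle. To carry the guarantees for $D_f^\Gamma$ over to the loss that is actually optimized, one needs
\begin{align}\label{eq:goal}
D_f^\Gamma(Q\|P)\le D_f^V(Q\|P)\le K\,D_f^\Gamma(Q\|P)\qquad\text{for all }Q,P\,.
\end{align}
We call the least such $K$ the \emph{distortion} of $V$. We ask whether a penalty that can be sampled has finite distortion, how small the distortion can be, and whether the penalty in common use is a good one.

Many soft constraints have been proposed. They include gradient penalties between real and generated points \cite{GP}, gradient penalties near the data \cite{DRAGAN}, difference quotients \cite{PFL}, and adversarial searches for a violation \cite{ALR}. Experiments in \cite{MMG,SEKS} indicate that the first of these approximates $W$ poorly. The closest theoretical work is that of Milne and Nachman \cite{MN}. For the one-sided penalty of \cite{GP} and measures with bounded densities, they identify the penalized value with a congested transport cost and show that it exceeds $W$ by at least a multiple of $W^2/\lambda$. Their results concern this one penalty and do not give an upper bound of the form \eqref{eq:goal}. Later theory for Lipschitz $(f,\Gamma)$-divergences, such as \cite{GPA,CGKRZ}, is stated for the hard constraint. Our results are as follows.
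\begin{enumerate}
\item We prove a lower bound for every penalty that accesses the measures through a minibatch and the discriminator through $T$ adaptive queries. If the penalty has strength $\lambda$ and distortion at most $K\in[\sqrt2,\sqrt d]$, then $\lambda T$ is at least $(1-K^{-2})^{-d/2}$, up to a polynomial factor (Part 1 of Theorem \ref{thm:main}).
\item We show that a non-adaptive gradient penalty with $T=1$ attains this bound, up to a polynomial factor (Part 2 of Theorem \ref{thm:main}). It has finite distortion for every $\lambda>0$, with no regularity assumption on $Q$ or $P$ (Proposition \ref{prop:ray}).
\item We deduce the exact asymptotics $(1-N^{-2/d})^{-1/2}$ of the best distortion available with a superpolynomial budget $N\le 2^{d/3}$ (Corollary \ref{cor:asymp}).
\item We show that the penalty used for the $(f,\Gamma)$-GANs of \cite{BDKPR}, like the one-sided penalty of \cite{GP}, has a critical latent dimension, equal to six (Theorem \ref{thm:six}). Above it the loss can jump under translation of the generator, which is the defect that $W$ was introduced to remove \cite[Example 1]{WGAN}.
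\end{enumerate}

Three ideas are borrowed. The lower bound plants random pairs of points, only one of which is ever sampled. This device comes from distribution-free property testing \cite{HK}, and Lange, Linder, Raskhodnikova and Vasilyan \cite{LLRV} used it, with disjoint cones around the two points, for the exact Lipschitz property on the hypercube. A large distortion requires overlapping cones, and the exponent comes from the angle that their overlap subtends. The upper bound rests on a pointwise Sobolev inequality of the type studied by Haj\l asz \cite{Haj}, in which we optimize the leading constant. The discontinuity result uses the tangential relaxation of gradient energies from \cite{BBS}. The order $\sqrt{d/\log d}$ also appears in the oracle complexity of approximating the diameter of a convex body \cite{BGKKLS}.

Section \ref{sec:main} defines the class of penalties and states the main theorem. Section \ref{sec:ray} analyzes the optimal penalty and Section \ref{sec:lower} gives the lower bound. Section \ref{sec:six} treats the standard penalty, and Section \ref{sec:concl} concludes. The longer proofs are in the appendices.

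\section{Soft Constraints and Their Distortion}\label{sec:main}

\subsection{Notation}
We assume $d\ge3$. We write $|\cdot|$ for the Euclidean norm, $B(z,r)$ for a closed ball, $\B=B(0,1)$, and $\mathcal P(\B)$ for the probability measures on $\B$. The space $C_b^\infty(\R^d)$ consists of the smooth functions that are bounded together with each of their derivatives, and $\Lip(g)=\sup|\nabla g|$. We set $t_+=\max\{t,0\}$. For $\omega$ uniform on the unit sphere of $\R^k$, $k\ge2$, let $\sigma_k(s)=\Prob(\omega_1\ge s)$. We use the bounds
\begin{align}\label{eq:cap}
(2\pi k)^{-1/2}(1-s^2)^{(k-1)/2}\le\sigma_k(s)\le\tfrac12(1-s^2)^{(k-1)/2}\,,\qquad 0\le s<1\,,
\end{align}
which are proved in Appendix \ref{app:cap}.

\subsection{Background on $(f,\Gamma)$-Divergences}
As in \cite{BDKPR}, a convex lower semicontinuous $f:\R\to(-\infty,\infty]$ is \emph{admissible} if it is finite near $1$, $f(1)=0$, $f=\infty$ on $(-\infty,0)$, and its Legendre transform $f^*$ is finite everywhere. We also count as admissible the function $f_W$ that is $0$ at $1$ and $\infty$ elsewhere, for which $D_f^\Gamma=W$. Set $D_f(\eta\|P)=E_P[f(d\eta/dP)]$ if $\eta\ll P$, and $D_f(\eta\|P)=\infty$ otherwise.

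Fix a subgradient $\nu_0$ of $f$ at $1$. Then $f^*$ is nondecreasing and $f^*(\nu_0)=\nu_0$. These facts and the Fenchel inequality give, for every probability measure $\eta$,
\begin{align}\label{eq:Lambda}
E_\eta[g]-D_f(\eta\|P)\le\Lambda_f^P[g]\le\sup_{\operatorname{supp}P}g\,.
\end{align}
In particular $\Lambda_f^P[g]\ge E_P[g]$. We use one result from \cite{BDKPR}, the infimal convolution formula (Theorem 2.15 there; it is trivial for $f_W$): for admissible $f$ and $Q,P\in\mathcal P(\B)$,
\begin{align}\label{eq:infconv}
D_f^\Gamma(Q\|P)=\inf_{\eta\in\mathcal P(\B)}\{D_f(\eta\|P)+W(Q,\eta)\}\le W(Q,P)\,.
\end{align}
Our bounds depend on $f$ only through the right derivative
\[
A_f\equiv(f^*)'_+(\nu_0+2)\in[1,\infty)\,.
\]
It equals $1$ for $f_W$, $e^2$ for the KL divergence, and $(2\alpha-1)^{1/(\alpha-1)}\le e^2$ for the $\alpha$-divergence with $\alpha>1$.

\begin{lemma}\label{lem:trunc}
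The infimum in \eqref{eq:infconv} may be restricted to $\eta\le A_fP$.
\end{lemma}
\begin{proof}
Write $A=A_f$, and note that $\nu_0+2$ is a subgradient of $f$ at $A$. Let $d\eta=r\,dP$ with $D_f(\eta\|P)<\infty$, and put $a=E_P[(r-A)_+]$. Since $a\le E_P[(r-1)_+]=E_P[(1-r)_+]$, there is $\vartheta\in[0,1]$ with $\vartheta E_P[(1-r)_+]=a$. Then $r'=\min\{r,A\}+\vartheta(1-r)_+$ is the density of a probability measure $\eta'\le AP$.

On $\{r>A\}$ we have $f(r')\le f(r)-(\nu_0+2)(r-A)$. On $\{r<1\}$ we have $f(r')\le(1-\vartheta)f(r)\le f(r)+\vartheta\nu_0(1-r)$. Hence $D_f(\eta'\|P)\le D_f(\eta\|P)-2a$. Since $\B$ has diameter $2$, we also have $W(\eta,\eta')\le2a$. So $\eta'$ is at least as good as $\eta$.
\end{proof}

\subsection{Black-Box Soft Constraints}

\begin{definition}\label{def:bb}
Let $1\le m\le2^d$ and $T\ge1$ be integers, and let $\lambda>0$. Consider a measurable randomized procedure that receives $m$ samples from $Q$ and $m$ samples from $P$, all independent, and then selects points $z_1,\dots,z_T\in\R^d$ one at a time. After selecting $z_j$ it learns the value of $g$ and of all derivatives of $g$ at $z_j$. It then outputs a number $\widehat V$. Each selection, and the output, may depend in any way on the samples, the earlier answers and the internal randomness.

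We call $V[g;Q,P]\equiv E[\widehat V]$ a {\bf black-box soft constraint} with {\bf budget} $\lambda T$ if
\begin{enumerate}
\item $0\le\widehat V\le\lambda\Lip(g)^2$ always, and
\item $V[g;Q,P]=0$ for all $Q,P$ whenever $\Lip(g)\le1$.
\end{enumerate}
Its {\bf distortion} $\mathcal K_f(V)$ is the least $K$ for which \eqref{eq:goal} holds on $\mathcal P(\B)$, or $\infty$ if there is none.
\end{definition}

The second condition is the definition of a soft constraint in \cite[Section 4]{BDKPR}. By mollification, it implies the first inequality in \eqref{eq:goal}. Some bound on the size of $\widehat V$ is necessary, because an infinite penalty at a single Gaussian point would reproduce the hard constraint in expectation. No limit is placed on computation.

Fix a continuous function $\Phi$ on $[0,\infty)$ with
\begin{align}\label{eq:Phi}
(t-1)_+^2\le\Phi(t)\le(t^2-1)_+\,.
\end{align}
The lower extreme is the one-sided penalty of \cite{GP,PFL,MN} and the upper extreme is that of \cite{BDKPR}.

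\medskip\noindent{\bf Examples of black-box soft constraints:}
\begin{enumerate}
\item The standard \emph{interpolation penalty} is
\begin{align}\label{eq:int}
\Vint[g;Q,P]=\lambda E\big[\Phi\big(|\nabla g((1-U)X+UY)|\big)\big]\,,
\end{align}
where $X\sim P$, $Y\sim Q$ and $U\sim\mathrm{Unif}[0,1]$ are independent. It has $m=T=1$.
\item The \emph{ray penalty} of length $\ell>1$ is
\begin{align}\label{eq:ray}
\Vray[g;Q,P]=\lambda E\big[\Phi\big(|\nabla g(Z+\ell U\omega)|\big)\big]\,,
\end{align}
where $Z\sim(P+Q)/2$, $U\sim\mathrm{Unif}[0,1]$ and the uniform unit vector $\omega$ are independent. It also has $m=T=1$. It is a relative of the local penalty of \cite{DRAGAN}, but the analysis needs rays from both measures.
\item One may apply $\lambda\Phi$ to difference quotients or to the largest gradient in a minibatch, interpolate along an optimal matching of two minibatches, or run any finite search for a point with a large gradient.
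\end{enumerate}

\subsection{The Optimal Distortion}

The following is our main result. Part 1 is proved in Section \ref{sec:lower} and Part 2 in Section \ref{sec:ray}.

\begin{theorem}\label{thm:main}
Let $f$ be admissible and $\sqrt2\le K\le\sqrt d$.
\begin{enumerate}
\item Every black-box soft constraint with $\mathcal K_f(V)\le K$ has budget
\begin{align}
\lambda T\ge10^{-9}\,d^{-7/2}\,(1-K^{-2})^{-d/2}\,.
\end{align}
\item The ray penalty with $\ell=K$ and
\begin{align}\label{eq:lambda}
\lambda=8A_f\,d^{3/2}\,(1-K^{-2})^{-d/2}
\end{align}
satisfies $\mathcal K_f(\Vray)\le K$.
\end{enumerate}
\end{theorem}

Thus adaptive search, higher derivatives and exponentially large minibatches together save at most a polynomial factor over one random gradient evaluation. For a sense of scale, in the dimension $d=3072$ of CIFAR-10 images, distortion $2$ requires a budget above $10^{170}$.

\begin{corollary}\label{cor:asymp}
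Fix an admissible $f$, and let $K_f(d,N)$ be the infimum of $\mathcal K_f(V)$ over black-box soft constraints with budget at most $N$. For all large $d$ and $d^2\le N\le2^{d/3}$, $K_f(d,N)$ is within absolute constant factors of $\sqrt{d/\log N}$. If in addition $d\to\infty$ and $\log N/\log d\to\infty$, then
\begin{align}
K_f(d,N)=(1+o(1))\,\big(1-N^{-2/d}\big)^{-1/2}\,.
\end{align}
\end{corollary}
\begin{proof}
The function $\kappa(N)=(1-N^{-2/d})^{-1/2}$ inverts $K\mapsto(1-K^{-2})^{-d/2}$. For large $d$, both $\kappa(d^4N)$ and $\kappa(d^{-7/4}N)$ lie in $[\sqrt2,\sqrt d]$, and Theorem \ref{thm:main} gives
\[
\kappa(d^4N)\le K_f(d,N)\le\kappa(d^{-7/4}N)\,.
\]
Both arguments have the form $N^a$ with $a\in[1/8,3]$, and $a\to1$ when $\log N/\log d\to\infty$. By concavity of $u\mapsto1-e^{-u}$, the ratio $\kappa(N^a)/\kappa(N)$ lies between $1$ and $a^{-1/2}$. Finally, $\kappa(N)$ is comparable to $\sqrt{d/\log N}$ because $2\log N\le d$.
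\end{proof}

The distortion is not confined to pairs for which both divergences are negligible. The next result is also proved in Section \ref{sec:lower}.

\begin{theorem}\label{thm:gap}
There is an absolute constant $C$ with the following property. For every black-box soft constraint with budget at most $N$, where $N\ge1$, there are probability measures $Q,P$ on the unit sphere, each with at most $m^2(Nd)^C$ atoms, such that for every admissible $f$,
\begin{align}
D_f^\Gamma(Q\|P)\le W(Q,P)\le C\sqrt{\log(Nd)/d}\qquad\text{and}\qquad D_f^V(Q\|P)\ge10^{-4}\,.
\end{align}
\end{theorem}

\begin{remark}
This gap can reverse the ranking of generators, an effect that no rescaling of the loss removes. Suppose $V$ dominates the interpolation penalty of strength $1$. With $Q,P$ as above, let $P'=(1-a)Q+a\delta_0$, so that $W(Q,P')=a$. Put $G=|\nabla g(UY)|$. The objective in \eqref{eq:soft} for the pair $(Q,P')$ is at most $aE[G-(G-1)_+^2]\le5a/4$. For $a=10^{-4}/2$ the loss therefore prefers $P'$, at a fixed Wasserstein distance from $Q$, to $P$, whose distance tends to zero when $\log N=o(d)$.
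\end{remark}

\section{The Ray Penalty}\label{sec:ray}

A penalty does not know which points $x$ and $y$ an optimal transport plan will match, so it cannot target the segment between them. It can, however, see broken paths from $x$ to $y$: a ray from $x$ and its mirror image from $y$ meet on the bisecting hyperplane. Allowing longer paths makes more rays usable. The next lemma quantifies this exchange.

\begin{lemma}\label{lem:pointwise}
Let $1<L\le\ell$, $\gamma>0$ and $g\in C^1(\R^d)$. Put $M(x)=E[(|\nabla g(x+\ell U\omega)|-1)_+^2]$. For all $x,y\in\B$,
\begin{align}\label{eq:pointwise}
|g(x)-g(y)|\le L(1+\gamma)|x-y|+\frac{\ell}{4\gamma\,\sigma_d(1/L)}\big(M(x)+M(y)\big)\,.
\end{align}
\end{lemma}
\begin{proof}
Assume $\delta=|x-y|>0$ and set $e=(y-x)/\delta$. For a unit vector $\omega$ with $\langle\omega,e\rangle\ge1/L$, define
\[
\bar\omega=\omega-2\langle\omega,e\rangle e\,,\qquad r=\frac{\delta}{2\langle\omega,e\rangle}\le\frac{L\delta}2\le\ell\,.
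\]
Then $x+r\omega=y+r\bar\omega$. Let $H=(|\nabla g|-1)_+^2$, so that $|\nabla g|\le1+\gamma+H/(4\gamma)$. Integrating along the two segments gives
\[
|g(x)-g(y)|\le L(1+\gamma)\delta+\frac1{4\gamma}\int_0^\ell\big(H(x+s\omega)+H(y+s\bar\omega)\big)ds\,.
\]
Average over the cap $\{\langle\omega,e\rangle\ge1/L\}$, which has probability $\sigma_d(1/L)$. Since $H\ge0$ and $\omega\mapsto\bar\omega$ preserves the uniform law, we obtain \eqref{eq:pointwise}.
\end{proof}

\begin{proposition}\label{prop:ray}
For every admissible $f$, every $\lambda>0$ and $1<L\le\ell$,
\begin{align}
\mathcal K_f(\Vray)\le L\left(1+\frac{A_f\,\ell}{2\lambda\,\sigma_d(1/L)}\right).
\end{align}
In particular, $D_f^{\Vray}(Q_n\|P_n)\to0$ whenever $Q_n,P_n\in\mathcal P(\B)$ have the same weak limit.
\end{proposition}
\begin{proof}
Take $\gamma=A_f\ell/(2\lambda\sigma_d(1/L))$ and $K=L(1+\gamma)$. The coefficient of $M(x)+M(y)$ in \eqref{eq:pointwise} is then $\lambda/(2A_f)$. Let $\eta\le A_fP$ be a probability measure. Integrating \eqref{eq:pointwise} against an optimal coupling of $Q$ and $\eta$, and using \eqref{eq:Phi}, we find
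\[
E_Q[g]-E_\eta[g]\le KW(Q,\eta)+\tfrac\lambda2\big(E_Q[M]+E_P[M]\big)\le KW(Q,\eta)+\Vray[g;Q,P]\,.
\]
By \eqref{eq:Lambda}, it follows that
\[
D_f^{\Vray}(Q\|P)\le D_f(\eta\|P)+KW(Q,\eta)\le K\big(D_f(\eta\|P)+W(Q,\eta)\big)\,.
\]
Now apply Lemma \ref{lem:trunc}. The last assertion follows from $D_f^\Gamma\le W$.
\end{proof}

\begin{proof}[Proof of Part 2 of Theorem \ref{thm:main}]
Define $L\in(1,K)$ by $L^{-2}=K^{-2}+1/(2d)$. Since $K^2\le d$,
\[
K/L=\sqrt{1+K^2/(2d)}\ge1+K^2/(5d)\,.
\]
Since $K^2\ge2$, we have $1-L^{-2}\ge(1-K^{-2})(1-1/d)$. Hence \eqref{eq:cap} gives
\[
\sigma_d(1/L)\ge(2\pi ed)^{-1/2}(1-K^{-2})^{d/2}\,.
\]
By Proposition \ref{prop:ray} with $\ell=K$, the distortion is at most $K$ as soon as $\lambda\ge5A_fd/(2K\sigma_d(1/L))$. The value \eqref{eq:lambda} satisfies this, because $5\sqrt{2\pi e}/(2\sqrt2)<8$.
\end{proof}

\section{The Lower Bound: Hidden Pairs}\label{sec:lower}

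We now show that the broken paths of Section \ref{sec:ray} cannot be improved upon. Take many well-separated pairs $(x_i,y_i)$ with $|x_i-y_i|=2R/K$. Place a cone of height $R$ at $y_i$ and a cone of depth $R$ at $x_i$, and cut each off at the bisecting hyperplane. A minibatch almost never contains both members of a pair. Seen from one member, the function is an exact $1$-Lipschitz cone, except in an unknown cap of directions of angular radius $\arccos(1/K)$. This is the cap that appeared in Lemma \ref{lem:pointwise}. The precise statement follows; its proof is in Appendix \ref{app:pairs}.

\begin{proposition}\label{prop:pairs}
Let $V$ be a black-box soft constraint with parameters $m,T,\lambda$. Let $L\ge\sqrt2$, $0<\epsilon\le1/4$ and $0<R\le10^{-4}$, and put
\begin{align}\label{eq:p}
p=\left(1-\frac{(1-\epsilon)^2-R^2}{L^2}\right)^{(d-2)/2}.
\end{align}
There are probability measures $Q,P$ on the unit sphere, each with $\lceil m^2/p\rceil$ atoms, such that for every admissible $f$,
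\begin{align}\label{eq:pairs}
W(Q,P)\le2R/L\,,\qquad D_f^V(Q\|P)\ge2(1-\epsilon)R-54\,\lambda TL^2\epsilon^{-2}p\,.
\end{align}
\end{proposition}

\begin{proof}[Proof of Part 1 of Theorem \ref{thm:main}]
Apply Proposition \ref{prop:pairs} with
\[
\epsilon=\frac{K^2}{4d}\,,\qquad R=\frac{10^{-4}K}{\sqrt d}\,,\qquad L=\frac K{1-2\epsilon}\le2K\,.
\]
If $\mathcal K_f(V)\le K$, then $D_f^V(Q\|P)\le KW(Q,P)\le2(1-2\epsilon)R$. Comparing with \eqref{eq:pairs} gives $\lambda T\ge\epsilon^3R/(27L^2p)$. Next,
\[
\frac{(1-\epsilon)^2-R^2}{L^2}\ge\frac{1-6\epsilon-R^2}{K^2}\ge K^{-2}-\frac2d\,.
\]
Since $1-K^{-2}\ge1/2$, this yields
\[
p\le(1-K^{-2})^{(d-2)/2}(1+4/d)^{d/2}\le2e^2(1-K^{-2})^{d/2}\,.
\]
Therefore
\[
\lambda T\ge\frac{10^{-4}K^5}{27\cdot256\cdot2e^2}\,d^{-7/2}(1-K^{-2})^{-d/2}\,,
\]
and the leading fraction exceeds $10^{-9}$ for $K\ge\sqrt2$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:gap}]
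Let $\epsilon=1/4$, $R=10^{-4}$ and $L^2=(d-2)/(4\log(10^7Nd))\le d/4$. Then $2R/L\le C\sqrt{\log(Nd)/d}$. If $L<\sqrt2$, take two Dirac masses on the sphere at distance $R$. For these, $D_f^V\ge D_f^\Gamma=W=R\le2R/L$.

If $L\ge\sqrt2$, apply Proposition \ref{prop:pairs}. Here $e^{-(d-2)/L^2}\le p\le e^{-(d-2)/(4L^2)}$, that is,
\[
(10^7Nd)^{-4}\le p\le(10^7Nd)^{-1}\,.
\]
The first inequality bounds the number of atoms. The second shows that the subtracted term in \eqref{eq:pairs} is at most $216\cdot10^{-7}<R/2$.
\end{proof}

\begin{remark}
The discriminator in Theorem \ref{thm:gap} is an explicit sum of $O(m^2(Nd)^C)$ products of a radial function and a ridge function; see \eqref{eq:gxy}. So the lower bound does not rely on test functions of exponential size. If the bound in Definition \ref{def:bb} is replaced by $\lambda\Lip(g)^q$ for a fixed $q>0$, the same proof gives Part 1 of Theorem \ref{thm:main} with a different polynomial factor.
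\end{remark}

\section{The Critical Latent Dimension of the Interpolation Penalty}\label{sec:six}

The ray penalty has finite distortion for every $\lambda$. The interpolation penalty \eqref{eq:int} can fail a much weaker requirement, namely that the loss be small when the generator is close to the true one. Write $D_f^{\mathrm{int}}$ for \eqref{eq:soft} with $V=\Vint$; it is defined for all compactly supported measures. Let $\cZ=[0,1]^k$ be the latent space. For $h:\cZ\to\R^d$, let $P_h$ be the image under $h$ of the uniform law on $\cZ$. The following theorem is proved in Appendix \ref{app:six}.

\begin{theorem}\label{thm:six}
Let $f$ be admissible, $\lambda>0$, and let $\Phi$ satisfy \eqref{eq:Phi}.
\begin{enumerate}
\item Let $k\le6$ and let $d$ be arbitrary. If $h\in C^3(\cZ;\R^d)$ and $h_n\to h$ in $C^1(\cZ;\R^d)$, then
\[
D_f^{\mathrm{int}}(P_h\|P_{h_n})\to0\,.
\]
\item Let $k\ge7$ and $d\ge2k+4$. Identify $\R^{d-1}$ with the hyperplane orthogonal to the last basis vector $e_d$, and let $h_0:\R^k\to\R^{d-1}$ be smooth. For Lebesgue almost every polynomial map $h_1:\R^k\to\R^{d-1}$ of degree at most three, the generator $h=h_0+h_1$ satisfies
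\begin{align}\label{eq:jump}
D_f^{\mathrm{int}}(P_h\|P_{h+\theta e_d})\ge c_h/\lambda\qquad\text{for all }\theta\ne0\,,
\end{align}
where $c_h>0$ depends only on $h$.
\end{enumerate}
Both statements also hold with the two arguments of $D_f^{\mathrm{int}}$ exchanged.
\end{theorem}

In \eqref{eq:jump} the Wasserstein distance equals $|\theta|$, and the loss is zero at $\theta=0$. The conditions on $h$ used in the proof are preserved when $h$ is multiplied by a positive constant, so the example can be placed in $\B$.

\begin{corollary}
If $d\ge18$, then $\mathcal K_f(\Vint)=\infty$ for every admissible $f$ and every $\lambda>0$.
\end{corollary}

\begin{remark}
The threshold is $6=2\cdot3$. The factor $2$ is the exponent of the penalty. The factor $3$ is the order of the error in the trapezoid rule: the chord $h(\zeta)-h(\xi)$ lies within $O(|\zeta-\xi|^3)$ of the span of the tangent spaces at its endpoints. The two regimes are separated by the integrability of $|\zeta-\xi|^{-6}$ on $\cZ^2$.
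\end{remark}

\section{Conclusion}\label{sec:concl}

A soft Lipschitz constraint can reproduce the $(f,\Gamma)$-divergences and the Wasserstein distance up to a factor $K$, uniformly over all measures on a ball, and the price is $(1-K^{-2})^{-d/2}$ up to a polynomial factor. The ray penalty achieves this at the same cost per sample as the interpolation penalty, whose distortion in high dimension is infinite. The lower bound applies to methods that only evaluate the discriminator. A better uniform guarantee must come from outside Definition \ref{def:bb}, for example from constraints on the weights such as spectral normalization \cite{SN}.

Our results concern the values of variational problems and make no claim about training dynamics. For $1<K<\sqrt2$ they show that the budget is at least $2^{d/2}$ up to a polynomial factor, but we have not determined the exact exponent in that range. The corresponding law for non-Euclidean norms is also open to us.

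\appendix

\section{Spherical Caps}\label{app:cap}

We prove \eqref{eq:cap}. The density of $\omega_1$ is proportional to $(1-t^2)^{(k-3)/2}$, so
\[
E[\omega_11_{\omega_1\ge s}]=E[(\omega_1)_+]\,(1-s^2)^{(k-1)/2}\,.
\]
The left side is at most $\sigma_k(s)$. It is also at least $2E[(\omega_1)_+]\sigma_k(s)$, because $E[\omega_1\mid\omega_1\ge s]\ge E[\omega_1\mid\omega_1\ge0]$. The second fact gives the upper bound. For the lower bound, let $G$ be standard Gaussian in $\R^k$. Then $(2\pi)^{-1/2}=E[(G_1)_+]=E|G|\,E[(\omega_1)_+]\le\sqrt k\,E[(\omega_1)_+]$.

\section{Proof of Proposition \ref{prop:pairs}}\label{app:pairs}

Put $\delta=2R/L$, so that $\delta\le\sqrt2R$.

\medskip\noindent{\bf Step 1: One pair.}
Choose a smooth $1$-Lipschitz function $b:\R^d\to[0,R]$, supported in $B(0,R)$, with $b(0)=(1-\epsilon)R$. Choose a smooth $\chi:\R\to[0,1]$ with $|\chi'|\le1$ that equals $1$ on $(-\infty,-1]$ and $0$ on $[1,\infty)$. For $|x-y|=\delta$, set $e=(x-y)/\delta$ and
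\begin{align}\label{eq:gxy}
s(z)=\frac2{\epsilon\delta}\Big\langle z-\frac{x+y}2,e\Big\rangle\,,\qquad g_{x,y}(z)=\chi(s(z))\,b(z-y)-\chi(-s(z))\,b(z-x)\,.
\end{align}
Then $g_{y,x}=-g_{x,y}$, $g_{x,y}(y)=b(0)$ and $g_{x,y}(x)=-b(0)$. The support of $g_{x,y}$ lies in $B(y,3R)$, and
\[
\Lip(g_{x,y})\le2+\frac{4R}{\epsilon\delta}=2+\frac{2L}\epsilon\le\frac{3L}\epsilon\,.
\]
Moreover, $g_{x,y}=b(\cdot-y)$ outside the closed set
\[
E_{x,y}=\{z:\langle z-y,e\rangle\ge(1-\epsilon)\delta/2\}\cap\big(B(y,R)\cup B(x,R)\big)\subset B(y,3R)\setminus\{y\}\,.
\]
We claim that
\begin{align}\label{eq:angle}
\langle z-y,e\rangle\ge\frac{1-\epsilon}L\,|z-y|\qquad\text{for all }z\in E_{x,y}\,.
\end{align}
Let $r=|z-y|$. If $r\le R$, the claim follows from $\delta/(2R)=1/L$. If $r>R$, then $|z-x|\le R$, so
\[
\frac{\langle z-y,e\rangle}r\ge\frac{r^2+\delta^2-R^2}{2r\delta}\,.
\]
The right side is nondecreasing for $r\ge R$, because $\delta^2-R^2\le R^2$, and it equals $1/L$ at $r=R$. This proves \eqref{eq:angle}.

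\medskip\noindent{\bf Step 2: One random pair.}
Let $(x,y)$ have the orthogonally invariant law on pairs of unit vectors at distance $\delta$. This law is symmetric in $x$ and $y$. Given $y$,
\[
e=-\tfrac\delta2\,y+\sqrt{1-\delta^2/4}\;\omega\,,
\]
where $\omega$ is uniform on the unit sphere of $y^\perp$. Let $v$ be a unit vector, and let $v'\in y^\perp$ be a unit vector such that $v$ lies in the span of $y$ and $v'$. By Cauchy--Schwarz, $\langle v,e\rangle^2\le R^2/L^2+\langle v',\omega\rangle^2$. Together with \eqref{eq:angle} and \eqref{eq:cap} in dimension $d-1$, this shows that for every $z\in\R^d$,
\begin{align}\label{eq:hit}
\Prob(z\in E_{x,y}\mid y)\le p\,.
\end{align}
If two unit vectors $y,y_0$ lie in a ball of radius $10R$, then $1-\langle y,y_0\rangle^2\le|y-y_0|^2\le(20R)^2$. So \eqref{eq:cap} also gives, for every $z\in\R^d$,
\begin{align}\label{eq:beta}
\Prob(|y-z|\le10R)\le\beta\equiv500^{-(d-1)}\,.
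\end{align}

\medskip\noindent{\bf Step 3: Many pairs.}
Let $n=\lceil m^2/p\rceil$. Since $p\ge2^{-d/2}$ and $m\le2^d$, we have $n^2\le4\cdot32^d$. For $d\ge3$ this implies
\begin{align}\label{eq:n}
n^2\beta\le1\,,\qquad n\beta\le1/n\le p\,.
\end{align}
Draw $n$ independent pairs $(x_i,y_i)$ as in Step 2, and define
\[
Q=\frac1n\sum_{i=1}^n\delta_{y_i}\,,\qquad P=\frac1n\sum_{i=1}^n\delta_{x_i}\,,\qquad g=\sum_{i=1}^ng_{x_i,y_i}\,.
\]
Then $W(Q,P)\le\delta$. Let $\mathcal S$ be the event that $|y_i-y_j|>10R$ for all $i\ne j$. By \eqref{eq:beta} and \eqref{eq:n}, $\Prob(\mathcal S)\ge1/2$. On $\mathcal S$ the balls $B(y_i,3R)$ are disjoint. Using \eqref{eq:Lambda}, we conclude that on $\mathcal S$, for every admissible $f$,
\begin{align}\label{eq:gain}
\Lip(g)\le3L/\epsilon\,,\qquad E_Q[g]-\Lambda_f^P[g]\ge2(1-\epsilon)R\,.
\end{align}

\medskip\noindent{\bf Step 4: The procedure rarely sees a violation.}
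Generate the two minibatches by drawing $2m$ uniform indices, independently of each other and of the pairs. Let $\mathcal I$ and $\mathcal J$ be the sets of indices drawn for $Q$ and for $P$. Then $\Prob(\mathcal I\cap\mathcal J\ne\emptyset)\le m^2/n\le p$.

Call the points $y_i$, $i\in\mathcal I$, and $x_j$, $j\in\mathcal J$, \emph{observed}. Let $\mathcal G$ be the $\sigma$-algebra generated by the indices, the observed points and the internal randomness. Run the procedure a second time, with the same samples and randomness, on
\[
\tilde g=\sum_{i\in\mathcal I}b(\cdot-y_i)-\sum_{j\in\mathcal J}b(\cdot-x_j)\,.
\]
The queries $\tilde z_1,\dots,\tilde z_T$ of this run are $\mathcal G$-measurable.

On $\mathcal S\cap\{\mathcal I\cap\mathcal J=\emptyset\}$ the second run outputs zero almost surely. Indeed, fix pairs in $\mathcal S$ and a sequence of indices with $\mathcal I\cap\mathcal J=\emptyset$. The corresponding $\tilde g$ is $1$-Lipschitz, so $V[\tilde g;Q,P]=0$. Since this sequence of indices has positive probability, the output on it vanishes almost surely.

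Let $\mathcal S'\in\mathcal G$ be the event that $\mathcal I\cap\mathcal J=\emptyset$ and that observed points with different indices are more than $6R$ apart. It contains $\mathcal S\cap\{\mathcal I\cap\mathcal J=\emptyset\}$, because $10R-2\delta>6R$. On $\mathcal S'$ define
\[
E_i=E_{x_i,y_i}\ \ (i\in\mathcal I)\,,\qquad E_i=E_{y_i,x_i}\ \ (i\in\mathcal J)\,,\qquad E_i=B(y_i,3R)\ \ \text{otherwise}\,.
\]
Then $g=\tilde g$ on the open complement of $\bigcup_iE_i$. If no $\tilde z_t$ lies in $\bigcup_iE_i$, then by induction on $t$ the two runs make the same queries and receive the same answers. They therefore have the same output.

Condition on $\mathcal G$ and assume $\mathcal S'$. Each $\tilde z_t$ is within $3R$ of at most one observed point. The partner of that point still has the conditional law of Step 2, and the unobserved pairs still have their original law. By \eqref{eq:hit}, \eqref{eq:beta} and \eqref{eq:n},
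\[
\Prob\Big(\tilde z_t\in\bigcup_iE_i\,\Big|\,\mathcal G\Big)\le p+n\beta\le2p\,.
\]
Hence the output $\widehat V$ of the run on $g$ satisfies $\Prob(\mathcal S\cap\{\widehat V>0\})\le p+2Tp\le3Tp$. By Definition \ref{def:bb} and \eqref{eq:gain},
\[
E\big[1_{\mathcal S}V[g;Q,P]\big]=E[1_{\mathcal S}\widehat V]\le27\,\lambda TL^2\epsilon^{-2}p\,.
\]
Since $\Prob(\mathcal S)\ge1/2$, some configuration in $\mathcal S$ has $V[g;Q,P]\le54\lambda TL^2\epsilon^{-2}p$. Together with \eqref{eq:gain}, this proves \eqref{eq:pairs}. \qed

\section{Proof of Theorem \ref{thm:six}}\label{app:six}

The law of the interpolated point in \eqref{eq:int} is symmetric in $Q$ and $P$. We use this to treat both orders of the arguments at once.

\subsection{Continuity for $k\le6$}

Let $\eta_n=\|h_n-h\|_{C^1}$; we may assume $\eta_n\le1$. Constants $C$ depend only on $h$, $k$ and $d$. For $g\in C_b^\infty(\R^d)$, put $u=g\circ h$, $v=g\circ h_n$, and
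\[
F_n(\xi,\zeta,t)=(1-t)h_n(\xi)+t\,h(\zeta)\,,\qquad G=|\nabla g|\circ F_n\,.
\]
Write $\|\cdot\|$ for the norm of $L^2(\cZ^2\times[0,1])$. Let $\epsilon_n$ be the least constant such that
\begin{align}\label{eq:epsn}
\Big|\int_{\cZ}(u-v)\Big|\le\epsilon_n\|G\|\qquad\text{for all }g\,.
\end{align}
If $\beta=\|(G-1)_+\|$, then $\|G\|\le1+\beta$ and the penalty is at least $\lambda\beta^2$. Since $\Lambda_f^P[g]\ge E_P[g]$, the divergence in either order is at most
\[
\sup_{\beta\ge0}\{\epsilon_n(1+\beta)-\lambda\beta^2\}=\epsilon_n+\epsilon_n^2/(4\lambda)\,.
\]
So it suffices to prove $\epsilon_n\to0$.

\medskip\noindent{\bf Step 1: The boundary layer.}
Integrating along a chord gives $|u(\zeta)-v(\xi)|\le C\int_0^1G(\xi,\zeta,t)\,dt$. Take $L^2(\cZ^3)$ norms in the identity
\[
u(a)-v(a)=[u(a)-v(\xi)]-[u(\zeta)-v(\xi)]+[u(\zeta)-v(a)]
\]
to obtain $\|u-v\|_{L^2(\cZ)}\le C\|G\|$. Fix $r\in(0,1/4)$ and let $\cZ_r=[r,1-r]^k$. Then
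\begin{align}\label{eq:boundary}
\Big|\int_{\cZ\setminus\cZ_r}(u-v)\Big|\le C\sqrt r\,\|G\|\,.
\end{align}

\medskip\noindent{\bf Step 2: Short curves through the chords.}
Fix $0<s\le r/4$. Put
\[
\tau(t)=\max\{t(1-t),(s/r)^2\}\,,\qquad\mathcal M=\{t\in[0,1]:t(1-t)>(s/r)^2\}\,.
\]
For $a\in\cZ_r$ and $q\in\R^k$ with $s/2<|q|\le s$, define
\[
w(t)=q/\sqrt{\tau(t)}\,,\qquad\xi(t)=a-t\,w(t)\,,\qquad\zeta(t)=a+(1-t)w(t)\,.
\]
Then $\zeta-\xi=w$ and $|w|\le r$, so $\xi,\zeta\in\cZ$. The piecewise $C^1$ curve $z(t)=F_n(\xi(t),\zeta(t),t)$ runs from $h_n(a)$ to $h(a)$. On $\mathcal M$ we have $\dot\xi=-w/(2(1-t))$ and $\dot\zeta=-w/(2t)$, and therefore
\[
\dot z=h(\zeta)-h_n(\xi)-\tfrac12\big(Dh_n(\xi)+Dh(\zeta)\big)(\zeta-\xi)\,.
\]
With $h$ in place of $h_n$, this is the error of the trapezoid rule on the segment from $\xi$ to $\zeta$. Hence $|\dot z|\le C(|w|^3+\eta_n)$ on $\mathcal M$. The complement of $\mathcal M$ has measure at most $4(s/r)^2$. There $w$ is constant, so $|\dot z|\le C$.

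\medskip\noindent{\bf Step 3: Averaging at one scale.}
Let $\varrho(t)=s/\sqrt{\tau(t)}\in[2s,r]$. Give $a$ Lebesgue measure on $\cZ_r$, and give $q$ the uniform law on its shell. For fixed $t$, the map $(a,w)\mapsto(\xi,\zeta)$ preserves Lebesgue measure. Thus $(\xi(t),\zeta(t))$ has density at most $C\varrho(t)^{-k}$ and lies in the set
\[
\{(\xi,\zeta)\in\cZ^2:\varrho(t)/2<|\zeta-\xi|\le\varrho(t)\}\,,
\]
which has measure at most $C\varrho(t)^k$. Integrate $|u(a)-v(a)|\le\int_0^1|\nabla g(z)|\,|\dot z|\,dt$ over $a$ and $q$. Apply Cauchy--Schwarz to the term containing $\eta_n$ and to the times outside $\mathcal M$. This gives
\begin{align}\label{eq:onescale}
\Big|\int_{\cZ_r}(u-v)\Big|\le C\int G\,\mu_s+C\big(\eta_ns^{-k/2}+s\,r^{-1-k/2}\big)\|G\|\,,
\end{align}
where $\mu_s(\xi,\zeta,t)=\varrho(t)^{3-k}$ on the set
\[
\big\{(\xi,\zeta,t):\ t\in\mathcal M,\ \ s/2<|\zeta-\xi|\sqrt{t(1-t)}\le s\big\}\,,
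\]
and $\mu_s=0$ elsewhere. Since $k\le6$ and $\varrho\le1$,
\[
\|\mu_s\|^2\le C\int_0^1\varrho(t)^{6-k}dt\le C\,.
\]

\medskip\noindent{\bf Step 4: Averaging over scales.}
Fix $s_0\le r/4$ and average \eqref{eq:onescale} over $s=2^{-j}s_0$, $0\le j<J$. The functions $\mu_s$ are supported on disjoint sets, so their average has norm at most $CJ^{-1/2}$. With \eqref{eq:boundary}, we obtain
\[
\epsilon_n\le C\Big(\sqrt r+J^{-1/2}+s_0r^{-1-k/2}+\eta_n(2^{-J}s_0)^{-k/2}\Big)\,.
\]
Let $n\to\infty$, then $J\to\infty$, then $s_0\to0$, and finally $r\to0$. This proves Part 1. \qed

\subsection{Discontinuity for $k\ge7$}

We first show that a gradient penalty carried by a submanifold controls only tangential derivatives. This is a case of the relaxation principle of \cite{BBS}; we include a proof.

\begin{lemma}\label{lem:tangential}
Let $\mathcal U$ be a bounded open subset of a Euclidean space, and let $F:\mathcal U\to\R^d$ be a smooth immersion. Let $\Pi_u$ be the orthogonal projection onto the range of $DF(u)$. For $g_0\in C_b^\infty(\R^d)$ and $\epsilon>0$, there is $g\in C_b^\infty(\R^d)$ with $\|g-g_0\|_\infty\le\epsilon$ and
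\[
\int_{\mathcal U}|\nabla g(F(u))|^2du\le\int_{\mathcal U}|\Pi_u\nabla g_0(F(u))|^2du+\epsilon\,.
\]
\end{lemma}
\begin{proof}
We may assume $L_0=\Lip(g_0)>0$. Let $\rho$ be the image of Lebesgue measure under $F$. Cover $\mathcal U$ by countably many open sets on which $F$ is an embedding, and call their images $\mathcal N_1,\mathcal N_2,\dots$. By inner regularity, there are finitely many compact sets $\Sigma_j\subset\mathcal N_j\setminus\bigcup_{i<j}\mathcal N_i$ whose union carries all but $\epsilon/(16L_0^2)$ of the mass of $\rho$.

Choose disjoint open neighborhoods $O_j$ of the $\Sigma_j$ on which the nearest-point projection $\pi_j$ onto $\mathcal N_j$ is defined and smooth. Let $\phi_j\in C_c^\infty(O_j;[0,1])$ equal $1$ near $\Sigma_j$. Let $\psi:[0,\infty)\to[0,1]$ be smooth, equal to $1$ on $[0,1/3]$ and to $0$ on $[1,\infty)$, with $|\psi'|\le2$. For $s>0$ set
\[
g(z)=g_0(z)+\sum_j\phi_j(z)\,\psi\big(|z-\pi_j(z)|/s\big)\,\big(g_0(\pi_j(z))-g_0(z)\big)\,.
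\]
On the support of the $j$th cutoff we have $|g_0\circ\pi_j-g_0|\le L_0s$ and $\|D\pi_j\|\le1+O(s)$. Hence $\|g-g_0\|_\infty\le L_0s$ and $\Lip(g)\le3L_0+O(s)$. Fix $s$ so small that these are at most $\epsilon$ and $4L_0$, respectively.

Near $\Sigma_j$ we have $g=g_0\circ\pi_j$. So on $\Sigma_j$, $\nabla g$ is the projection of $\nabla g_0$ onto the tangent space of $\mathcal N_j$. The maps $F$ and $\pi_j\circ F$ agree on $F^{-1}(\Sigma_j)$, so their derivatives agree almost everywhere on that set. At such a point $u$, the range of $DF(u)$ is contained in the tangent space of $\mathcal N_j$, and the two have the same dimension. Thus $\nabla g(F(u))=\Pi_u\nabla g_0(F(u))$ almost everywhere on $F^{-1}(\bigcup_j\Sigma_j)$. The rest of $\mathcal U$ contributes at most $\epsilon$.
\end{proof}

For a smooth $h:\R^k\to\R^{d-1}$, let $\mathcal T(\xi,\zeta)$ be the span of the $2k$ columns of $Dh(\xi)$ and $Dh(\zeta)$. Put
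\[
\Delta(\xi,\zeta)=\operatorname{dist}\big(h(\zeta)-h(\xi),\mathcal T(\xi,\zeta)\big)\,,\qquad\mathcal E(h)=\int_{\cZ^2}\Delta(\xi,\zeta)^{-2}\,d\xi\,d\zeta\,.
\]

\begin{lemma}\label{lem:generic}
Under the assumptions of Part 2 of Theorem \ref{thm:six}, for almost every $h_1$ we have $\mathcal E(h)<\infty$ and $\dim\mathcal T=2k$ almost everywhere on $\cZ^2$.
\end{lemma}
\begin{proof}
Give $h_1$ independent standard Gaussian coefficients; this law is equivalent to Lebesgue measure. Fix $\xi\ne\zeta$ in $\cZ$, and write $\zeta-\xi=r\omega$ with $r>0$ and $|\omega|=1$.

For $v\in\R^k$, the cubic $z\mapsto\langle z-\xi,\omega\rangle^2\langle z-\zeta,v\rangle$ has gradient $0$ at $\xi$ and $r^2v$ at $\zeta$. By symmetry, the gradients of a cubic at $\xi$ and $\zeta$ can be prescribed freely. So the $d-1\ge2k$ rows of the matrix $(Dh(\xi),Dh(\zeta))$ are independent nondegenerate Gaussian vectors in $\R^{2k}$, and $\dim\mathcal T(\xi,\zeta)=2k$ almost surely.

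Now condition on this matrix. The vector $h(\zeta)-h(\xi)$ is then Gaussian with covariance $\varsigma^2I_{d-1}$. Here $\varsigma$ is the norm of the functional $\varphi\mapsto\varphi(\zeta)-\varphi(\xi)$, restricted to the cubics with $\nabla\varphi(\xi)=\nabla\varphi(\zeta)=0$, with respect to the Euclidean norm on coefficients. One such cubic is
\[
\varphi(z)=3r\langle z-\xi,\omega\rangle^2-2\langle z-\xi,\omega\rangle^3\,.
\]
Its coefficients are bounded in terms of $k$, and $\varphi(\zeta)-\varphi(\xi)=r^3$. Hence $\varsigma\ge c_kr^3$ with $c_k>0$.

Since $d-1-2k\ge3$, there is a three-dimensional subspace of $\R^{d-1}$ orthogonal to $\mathcal T$. Then $\Delta/\varsigma$ is at least the norm of a Gaussian vector in this subspace with identity covariance. That vector has a bounded density, whatever its mean, and $|x|^{-2}$ is locally integrable in $\R^3$. It follows that
\[
E[\Delta(\xi,\zeta)^{-2}]\le C\varsigma^{-2}\le C_k|\zeta-\xi|^{-6}\,.
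\]
For $k\ge7$ the right side is integrable on $\cZ^2$. Fubini's theorem gives both claims.
\end{proof}

\begin{proof}[Proof of Part 2 of Theorem \ref{thm:six}]
Let $h$ be as in Lemma \ref{lem:generic} and let $\theta\ne0$. The interpolated point in \eqref{eq:int} has the law of
\[
F(\xi,\zeta,t)=(1-t)\big(h(\xi)+\theta e_d\big)+t\,h(\zeta)
\]
under Lebesgue measure on $(0,1)^{2k+1}$. Let $\mathcal U$ be the open subset, of full measure, on which $\dim\mathcal T=2k$. There the derivatives of $F$ in $\xi$ and $\zeta$ span $\mathcal T$. The remaining derivative $\partial_tF=h(\zeta)-h(\xi)-\theta e_d$ is at distance $\sqrt{\Delta^2+\theta^2}>0$ from $\mathcal T$. So $F$ is an immersion on $\mathcal U$.

For $a>0$, choose $g_0\in C_b^\infty(\R^d)$ equal to $a(1-z_d/\theta)$ on an open ball containing the supports of both measures. Then $g_0\circ F=at$. In particular, $g_0=a$ on the support of $P_h$ and $g_0=0$ on the support of $P_{h+\theta e_d}$. The vector $\Pi_u\nabla g_0(F(u))$ lies in $\mathcal T+\R\,\partial_tF$, is orthogonal to $\mathcal T$, and has inner product $a$ with $\partial_tF$. Its norm is therefore
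\[
\frac a{\sqrt{\Delta^2+\theta^2}}\le\frac a\Delta\,.
\]
Insert the function $g$ of Lemma \ref{lem:tangential} into \eqref{eq:soft}. Using \eqref{eq:Lambda} and $\Phi(t)\le t^2$, and letting $\epsilon\to0$, we obtain
\[
D_f^{\mathrm{int}}(P_h\|P_{h+\theta e_d})\ge a-\lambda a^2\mathcal E(h)\,.
\]
The choice $a=1/(2\lambda\mathcal E(h))$ gives \eqref{eq:jump} with $c_h=1/(4\mathcal E(h))$. For the other order of the arguments, use $a-g_0$ in place of $g_0$.
\end{proof}

\end{document}
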